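# A short analysis of divide-and-segment

Claude

*Autonomous unpublished manuscript*

**Abstract**

In sequence segmentation, a sequence of $n$ points is to be approximated by one made of $k$ constant pieces. Terzi and Tsaparas showed that their divide-and-segment (DnS) algorithm runs in time $O(n^{4/3}k^{5/3})$ and is a 3-approximation for the error measures $E_1$ and $E_2$. We give a simpler proof, in which one elementary lemma is applied twice. The proof covers every $E_p$ with $p\ge 1$ at once, and it justifies a step that the original argument leaves implicit. A few more lines lower the factor for $E_2$ to $\sqrt5$ and analyze the recursive version of the algorithm.

## 1 Introduction

Long time series and genomic sequences are often summarized by cutting them into $k$ segments and keeping one representative value for each segment. Dynamic programming finds the summary of least error in time $O(n^2k)$ [2, 4], which is too slow for long inputs.

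The DnS algorithm of Terzi and Tsaparas [10] avoids the quadratic cost by working in two stages. It first segments short blocks of the input, and then segments the weighted sequence of their representatives. The main theorem of [10] (Theorems 3.1–3.3 there) says that this takes time $O(n^{4/3}k^{5/3})$ and loses a factor of at most 3 for both $E_1$ and $E_2$.

The original proof treats the two stages by different arguments, and the two error measures by different calculations. For $E_2$ it expands a square and estimates three sums, using a squared triangle inequality and the Cauchy–Schwarz inequality. It also uses, as its inequality (3.2), that the second stage does at least as well on the representatives as the optimal segmentation of the input. This is true but needs an argument: the optimal segmentation may cut through a weighted point, and the second stage may not.

In this paper we regard the two stages as the same operation on sequences of length $n$, and prove a single lemma about it: *the operation moves a sequence by no more than its distance to any sequence with $k$ constant pieces.* The first stage therefore moves the input by at most the optimal error. The second stage moves the result by at most twice that error, and the factor 3 follows. The only outside fact we use is the triangle inequality for a norm.

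**1.1 Related Work.** Three lines of work are relevant: (i) approximation algorithms for segmentation, (ii) divide-and-conquer clustering, and (iii) results on where optimal boundaries lie.

In category (i), the algorithm, its running time, and the accounting $3=1+2$ all come from [10], whose proof is the simplest earlier one that we know. Guha, Koudas and Shim [5] and Tatti [9] obtain $(1+\epsilon)$-approximations with different, more involved algorithms. Viewing segmentation as approximation by step functions in a norm is standard; see for example [1, 8].

In category (ii), Guha, Mishra, Motwani and O'Callaghan [6] used the same two-stage scheme and the same kind of triangle-inequality accounting for $k$-median. There, each weighted point can be sent to its nearest optimal center. In a sequence this could create too many segments. Our lemma uses an order-preserving version of their assignment.

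In category (iii), it is known in other settings that optimal boundaries need not split certain stretches of the data. Examples are entropy-based discretization [3] and monotone segmentation [7]. Our lemma is in the same spirit, but does not depend on these results.

**1.2 Roadmap.** Section 2 sets up the notation. Section 3 states the algorithm and proves the main theorem. Section 4 applies the same lemma to the recursive algorithm, and Section 5 concludes.

## 2 Preliminaries

Fix a real number $p\ge1$ and a norm $|\cdot|$ on $\mathbb R^d$. For a sequence $X=(x_1,\dots,x_n)$ of points in $\mathbb R^d$, let
$$\|X\|=\Big(\sum_{i=1}^n |x_i|^p\Big)^{1/p}.$$
This is a norm, so $\|X+Y\|\le\|X\|+\|Y\|$ (Minkowski's inequality).

A sequence is *$k$-step* if it changes value at most $k-1$ times. We identify a $k$-segmentation with the $k$-step sequence $S$ that lists the representative of each position. Its error on an input $T$ is then
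$$E_p(T,S)=\|T-S\|.$$
Asking for exactly $k$ segments instead of at most $k$ makes no difference, since segments can be subdivided.

**2.1 The segmentation problem.** In this notation the task is the following.

PROBLEM 1. *Given a sequence $T$ of length $n$ and an integer $1\le k\le n$, find a $k$-step sequence $S$ that minimizes $\|T-S\|$.*

We write $\mathrm{OPT}$ for the minimum.

We also need weighted sequences. A point of weight $w$ stands for $w$ equal consecutive entries, which we call a *run*. A weighted sequence is thus an ordinary sequence with a given partition into runs. Adjacent runs may have the same value, and the runs of an unweighted sequence are its single entries. The algorithm stores only the value and length of each run, while norms always refer to the sequence written out in full.

The dynamic program of [2, 4] treats each weighted point as indivisible:

> $\mathrm{DP}(X,k)$ returns a sequence closest to $X$ among the $k$-step sequences that are constant on every run of $X$.

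Ties may be broken arbitrarily. To compute it, let $c(a,b)$ be the least $p$-th power error of a single representative for runs $a,\dots,b$. The least cost of covering the first $b$ runs by at most $h$ segments satisfies
$$F(b,h)=\min_{0\le a<b}\{F(a,h-1)+c(a+1,b)\},$$
with $F(0,h)=0$, and $F(b,0)=\infty$ for $b>0$. For $m$ runs this takes time $O(m^2k)$.

As in [10], running times count the cost and the representative of a segment as available in constant time. For $E_2$ in fixed dimension, prefix sums provide them. For $E_1$, they are assumed to be precomputed. The approximation bounds do not depend on this convention.

## 3 Divide and Segment for the $k$-segmentation problem

**3.1 The DnS algorithm.** Algorithm 1 restates the algorithm of [10] in our notation.

> **Algorithm 1** (DnS)
>
> **Input:** A sequence $T$ of length $n$, and integers $k$ and $\chi$.
>
> **Output:** A $k$-step sequence $V$.
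>
> 1. Cut $T$ into $\chi$ consecutive blocks $T_1,\dots,T_\chi$.
> 2. Let $U$ be the concatenation of $\mathrm{DP}(T_1,k),\dots,\mathrm{DP}(T_\chi,k)$. The segments found, at most $\chi k$ in all, are the runs of $U$.
> 3. Return $V=\mathrm{DP}(U,k)$.

One may afterwards recompute the representatives of $V$ from $T$. This cannot increase the error, so our upper bounds cover that variant too.

EXAMPLE 1. *Let $T=(0,6,10,10,12,12)$ and $p=k=\chi=2$, with blocks of length three. Then $U=(0,8,8,10,12,12)$ and $V=(0,10,10,10,10,10)$, whose error is $\sqrt{24}$. The optimum is $S=(3,3,11,11,11,11)$, with error $\sqrt{22}$. It cuts the run $(8,8)$ of $U$, so it is not a candidate in Step 3.*

The running time is computed as in [10].

THEOREM 3.1. *With $\chi=\lceil (n/k)^{2/3}\rceil$ blocks whose lengths differ by at most one, DnS runs in time $O(n^{4/3}k^{5/3})$.*

*Proof.* Step 2 takes time $O(\chi\,(n/\chi)^2k)$ and Step 3 takes time $O((\chi k)^2k)$. Since $\chi=\Theta((n/k)^{2/3})$, both are $O(n^{4/3}k^{5/3})$. □

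**3.1.1 Analysis of the DnS algorithm.** Steps 2 and 3 both apply DP block by block, with a single block in Step 3. One lemma therefore serves for both.

LEMMA 3.1. *Cut a weighted sequence $X$ into one or more blocks of whole runs, and let $Y$ be the result of applying $\mathrm{DP}(\cdot,k)$ to each block. Then every $k$-step sequence $S$ of the same length satisfies*
$$\|X-Y\|\le\|X-S\|.$$

*Proof.* For each run of $X$, look at the entries of $S$ in the positions of that run. Pick one that is nearest to the value of the run, and copy it to all these positions. Call the resulting sequence $S'$. Entry by entry, $S'$ is at least as close to $X$ as $S$ is.

The picked entries form a subsequence of $S$, so they change value at most $k-1$ times. Thus $S'$ is $k$-step and constant on runs, and its restriction to each block is a candidate for DP. On each block, then, $Y$ is at least as close to $X$ as $S'$ is. Summing $p$-th powers over the blocks gives $\|X-Y\|\le\|X-S'\|\le\|X-S\|$. □

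THEOREM 3.2. *For every $p\ge1$, in particular for $E_1$ and $E_2$, and for every choice of blocks, the output of DnS satisfies $E_p(T,V)\le 3\cdot\mathrm{OPT}$.*

*Proof.* Let $S$ be optimal for $T$. Lemma 3.1, applied to Step 2 and then to Step 3, gives
$$\|T-U\|\le\|T-S\|=\mathrm{OPT},\tag{3.1}$$
$$\|U-V\|\le\|U-S\|\le\|U-T\|+\|T-S\|\le2\cdot\mathrm{OPT}.\tag{3.2}$$
Hence $\|T-V\|\le\|T-U\|+\|U-V\|\le3\cdot\mathrm{OPT}$. □

This completes the proof of the main theorem of [10]. The remaining results are by-products.

COROLLARY 3.1. *If $p=2$ and $|\cdot|$ is the Euclidean norm, then $E_2(T,V)\le\sqrt5\cdot\mathrm{OPT}$.*

*Proof.* We use the classical decomposition of a sum of squares. On each run of $U$, the value of $U$ is the mean of $T$, so the entries of $T-U$ sum to zero there. On the same run $U-V$ is constant. Thus $T-U$ and $U-V$ are orthogonal, and (3.1) and (3.2) give
$$\|T-V\|^2=\|T-U\|^2+\|U-V\|^2\le5\cdot\mathrm{OPT}^2.\qquad\square$$

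For $E_1$, the factor 3 is best possible for Algorithm 1 as stated. Take $d=k=1$, an odd integer $b$, and $\chi=b^2$ blocks of length $b$, so that $\chi=n^{2/3}$. Put $(b+1)/2$ ones in each of $(\chi+1)/2$ blocks, and zeros everywhere else. The median of the block medians is 1, so $V$ consists of ones. As $b\to\infty$, its error is $(3/4-o(1))n$, while the zero sequence has error $(1/4+o(1))n$.

## 4 Recursive DnS algorithm

Terzi and Tsaparas also study a recursive algorithm, $\ell$-RDnS. For $\ell=0$ it is DP. For $\ell\ge1$ it is Algorithm 1 with $(\ell-1)$-RDnS in place of DP in Step 2. They obtain the factors $2^{\ell+1}-1$ for $E_1$ and $O(6^{\ell/2})$ for $E_2$. Lemma 3.1 extends the first bound to all $p$ and improves the second.

THEOREM 4.1. *For every $p\ge1$, the approximation factor of $\ell$-RDnS is at most $2^{\ell+1}-1$. For $p=2$ and the Euclidean norm it is at most $(2^{(\ell+1)/2}-1)/(\sqrt2-1)=O(2^{\ell/2})$.*

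*Proof.* Carry out the recursion level by level from the bottom. This produces sequences $T=X_0,X_1,\dots,X_{\ell+1}$, each obtained from the previous one as in Lemma 3.1, and the last is the output. Let $S$ be optimal for $T$, and put $e_j=\|T-X_j\|$. The lemma gives
$$\|X_j-X_{j+1}\|\le\|X_j-S\|\le e_j+\mathrm{OPT}.$$
So $e_{j+1}\le2e_j+\mathrm{OPT}$, and the first bound follows from $e_0=0$.

In the Euclidean case with $p=2$, the value of each run of $X_j$ is the mean of $T$ over that run. This holds by induction, since a mean of means weighted by length is the overall mean. Also, $X_j-X_{j+1}$ is constant on each such run, so it is orthogonal to $T-X_j$. Therefore
$$e_{j+1}^2\le e_j^2+(e_j+\mathrm{OPT})^2\le(\sqrt2\,e_j+\mathrm{OPT})^2.$$
Taking square roots and summing the geometric series gives the second bound. □

The theorem also applies when some branches stop before depth $\ell$. Such a branch can be padded with calls to DP that leave its output unchanged.

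COROLLARY 4.1. *Suppose that each recursive call on $m>2$ points uses $\lceil\sqrt m\,\rceil$ blocks whose lengths differ by at most one, and that shorter inputs are solved by DP. Then the approximation factor is $O(\log n)$ for every $p\ge1$, and $O(\sqrt{\log n})$ for $p=2$ with the Euclidean norm.*

*Proof.* A call on at most $2^{2^j}$ points creates blocks of at most $2^{2^{j-1}}$ points. For $n\ge2$ the depth is therefore at most $\lceil\log_2\log_2n\rceil$. Now apply Theorem 4.1. □

## 5 Conclusions

The guarantee for DnS rests on one property of step sequences: deleting or repeating entries creates no additional steps. This gives a lemma that applies to both stages of the algorithm, and the triangle inequality then yields the factor 3 for every $E_p$. The same lemma handles any depth of recursion. The factor 3 is tight for $E_1$. We have not determined whether $\sqrt5$ is tight for $E_2$.
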